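# Nudge Policies Lose a Derivative When Treatments Outnumber Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nudge policy assigns shifts of a $d$-dimensional treatment on the basis of $s$ features, subject to a fixed distribution of shifts. We ask whether using fewer features makes the best such policy easier to learn, and find that it can make it harder. For $\beta$-smooth effects satisfying the twist condition of optimal transport, we determine the order of the minimax regret under every bounded, compactly supported nudge density. It is $n^{-2\beta/(2\beta+s)}$ when $d\le s$ and $s\ge2$, and $n^{-\max\{\beta,\,2\beta-2\}/(2\beta+s)}$ when $d>s$. No margin condition or regularity of the optimal policy is assumed. The slower rate arises because the optimal policy is forced to randomize, and it is unavoidable near every twice-differentiable instance. In that regime the optimal mean prescription loses at least two derivatives, and it has no uniformly consistent estimator when $\beta\le2$.

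## 1 INTRODUCTION

A policy for continuous treatments must settle how far to move the treatments and which features to consult. Marmarelis et al. (2024) settle the first question with a *nudge prior*, which fixes the population distribution of the shifts. The best policy is then an optimal transport between nudges and units. They leave the second question to the analyst, who may base the policy on a summary $U$ much simpler than the full covariates, even when the treatment has many coordinates.

Does a simpler $U$ make the best policy easier to learn? Experience with regression suggests that it should, since effects can be estimated faster in fewer dimensions. We show that this reasoning fails once the dimension $s$ of $U$ drops below the dimension $d$ of the treatment. Table 1 summarizes the results.

| Target | $d\le s$ and $s\ge2$ | $d>s$ |
|---|---|---|
| Policy regret | $\asymp n^{-2\beta/(2\beta+s)}$ | $\asymp n^{-\max\{\beta,\,2\beta-2\}/(2\beta+s)}$ |
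| Optimal mean prescription, in $L^1$ | $\asymp n^{-\beta/(2\beta+s)}$ | $\gtrsim n^{-(\beta-2)_+/(2\beta+s)}$ |
| Optimal policy effect at rate $n^{-1/2}$ | possible if $\beta\ge s/2$ | possible if $\beta\ge2+s/2$, impossible if $\beta<2+s/4$ |

Table 1. Minimax risks with a known propensity and twisted effects of smoothness $\beta>1$ in the features.

The cause is randomization. When $d>s$, the optimal policy fills out the prior by giving very different nudges to nearly identical units. Two such units can exchange nudges at almost no cost. Whether the exchange helps depends on the *derivative* of the effect in the features, so the learner has to estimate that derivative.

We set up effect estimation (§2) and the policy problem (§3), then give a learner (§4) with matching upper and lower regret bounds (§5). A closed-form example displays the lost derivatives (§6). Proofs are in §A.

**Example (two treatments).** Take $d=2$ and $\beta=2$. The best policy on two features can be learned with regret $n^{-2/3}$, and its effect can be estimated at rate $n^{-1/2}$. The best policy on one feature can only be learned with regret $n^{-2/5}$. Its effect has no root-$n$ estimator, and its mean prescription has no uniformly consistent estimator.

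**Relation to policy learning.** Fast regret rates for discrete treatments usually rest on a margin condition (Audibert and Tsybakov, 2007; Luedtke and Chambaz, 2020). For transport-constrained policies, Marmarelis et al. (2024) give an error decomposition without rates. Hazard and Kitagawa (2025) assume only bounded costs and obtain a regret bound that is first order in the cost error, with no matching lower bound. Sunada and Izumi (2025) study local asymptotic optimality under capacity constraints, and Hundrieser et al. (2024a) derive limit laws for transport values with estimated costs. We know of no earlier minimax regret rate for a nonparametric twisted cost, or of a transition at $d=s$.

**Relation to optimal transport.** Statistical transport mostly concerns known costs and unknown marginals (Hütter and Rigollet, 2021; Manole et al., 2024). In that setting a low-dimensional marginal makes the value easier to estimate (Hundrieser et al., 2024b). The geometry of unequal dimensions is due to Chiappori et al. (2017) and McCann and Pass (2020). Their formulas already involve second derivatives of the cost, and we use one of them.

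Our Lemma 2 builds on the integrated Alexandrov estimate of Carlier et al. (2023). Related bounds on near-optimal plans for the quadratic cost appear in Ford (2026), Ruan (2026), and Wang and Wang (2026). We prove a version for twisted costs that need not be twice differentiable. Our main contributions are the resulting rates and the exchange argument that proves the slower rate necessary.

## 2 ESTIMATING CONDITIONAL NUDGE EFFECTS

### 2.1 Problem Setup

We observe $n$ independent copies of $W=(Y,T,X)$, with treatment $T\in\mathbb R^d$. The features $U$ are a known function of $X$. Assume SUTVA, overlap, and ignorability, and write $\mu(T,X)=\mathbb E[Y\mid T,X]$. The conditional effect of a nudge $\xi$ is
$$
\tau(\xi,u)\triangleq\mathbb E[Y(T+\xi)-Y(T)\mid U=u]=\mathbb E[\mu(T+\xi,X)-\mu(T,X)\mid U=u].
$$

**Assumption 1 (Marginals).** The nudge prior has a bounded density $p$ that vanishes outside a compact convex set $\Xi\subset\mathbb R^d$. The features are uniform on $\mathcal U=[0,1]^s$.

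The prior may be discontinuous and its support may be disconnected. A known, smooth, positive feature density on the cube reduces to the uniform case by the Rosenblatt transform.

**Assumption 2 (Smoothness).** Let $\beta>1$. For $|\alpha|\le2$, the derivative $\partial_\xi^\alpha\tau$ is continuous and $\|\partial_\xi^\alpha\tau(\xi,\cdot)\|_{C^\beta(\mathcal U)}\le L$ for all $\xi\in\Xi$.

The $C^\beta$ norm bounds all derivatives of order less than $\beta$. It also bounds the Hölder constant of the highest ones, with exponent $\beta+1-\lceil\beta\rceil$.

**Note on notation.** The positive constants $c,C$ may change between lines. They depend on the dimensions, the prior, and the constants in our assumptions. In lower bounds they also depend on the base model and the size of its neighborhood. They never depend on $n$ or on the scales $\varepsilon,h$ introduced below. All maximizers are chosen measurably.

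### 2.2 Smoothing the Pseudo-outcomes

Let $f_0$ be the propensity density and $\eta_\xi(T,X)=f_0(T-\xi\mid X)/f_0(T\mid X)$. We use the pseudo-outcome of Marmarelis et al. (2024), which comes from the influence function for shift interventions (Díaz Muñoz and van der Laan, 2012):
$$
\hat\varphi_\xi\triangleq[\hat\eta_\xi(T,X)-1][Y-\hat\mu(T,X)]+\hat\mu(T+\xi,X)-\hat\mu(T,X).
$$
The nuisances are fitted on a separate sample, on which we condition.

**Assumption 3 (Moments).** The map $\xi\mapsto\hat\varphi_\xi$ is $C^2$, and $\mathbb E[\|\hat\varphi\|_{C^2(\Xi)}^q\mid U]\le L^q$ for some fixed $q>d+s$.

Define the bias
$$
B\triangleq\sup_u\big\|\,\mathbb E[\hat\varphi_\cdot\mid U=u]-\tau(\cdot,u)\big\|_{C^1(\Xi)}.
$$
By Lemma 1 of Marmarelis et al. (2024), the function inside the norm is $-\mathbb E[(\hat\mu-\mu)(\hat\eta_\xi-\eta_\xi)\mid U=u]$. Thus $B$ is a product of nuisance errors, and it is zero when the true propensity is used.

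We regress the pseudo-outcomes on $U$, in the manner of Kennedy (2023). Fix a smooth probability density $K$ with compact support in $(0,1)^s$. Let $\{\ell_j\}$ be an orthonormal basis in $L^2(K)$ of the polynomials of degree less than $\beta$. For $0<h\le1$, put
$$
K_h(u,u')\triangleq h^{-s}\sum_j\ell_j(u)\,(\ell_jK)\Big(\frac{u'-(1-h)u}{h}\Big),\qquad
\hat\tau(\xi,u)\triangleq\frac1n\sum_{i=1}^nK_h(u,U_i)\,\hat\varphi_\xi(W_i).\tag{1}
$$
The window of this kernel stays inside $\mathcal U$, so no boundary correction is needed.

## 3 OPTIMAL NUDGE POLICIES

**Definition 1 (Policies and Regret).** A policy is a coupling $\pi$ of the nudge prior and the law of $U$. Write $\Pi$ for the set of policies. The optimal effect, the regret, and the mean prescription are
$$
V(\tau)\triangleq\max_{\pi\in\Pi}\int\tau\,\mathrm d\pi,\qquad
R(\pi)\triangleq V(\tau)-\int\tau\,\mathrm d\pi,\qquad
m_\pi(u)\triangleq\int\xi\,\pi(\mathrm d\xi\mid u).
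$$

This is the problem of Marmarelis et al. (2024), with singular couplings allowed so that the maximum is attained. The function $m_\pi$ is the population version of the prescription rule in their Equation 12.

### 3.1 The Twist Condition

It is convenient to name the variables by their dimension. Set
$$
(z,v)=(u,\xi)\ \text{ if }d\le s,\qquad (z,v)=(\xi,u)\ \text{ if }d>s.
$$
Let $\mathcal Z,\mathcal V$ be their domains, and write $\tau(z,v)$ for the same effect function.

**Assumption 4 (Twist).** For some $\kappa>0$ and all $z,v,v'$,
$$
|\nabla_z\tau(z,v)-\nabla_z\tau(z,v')|\ge\kappa|v-v'|.
$$

This is a quantitative form of the usual condition for a unique optimal plan. Consider linear effects $\tau=\xi\cdot g(u)$. When $d\le s$, the condition says that the Jacobian of $g$ has full rank. When $d>s$, it says that $g$ is an embedding, so that different features have different causal derivatives.

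### 3.2 The Dual Slack

Kantorovich duality (Villani, 2009, Theorem 5.10) supplies potentials with $a(z)=\max_v[\tau(z,v)-b(v)]$ and $b(v)=\max_z[\tau(z,v)-a(z)]$, such that
$$
D(z,v)\triangleq a(z)+b(v)-\tau(z,v)\ge0,\qquad R(\pi)=\int D\,\mathrm d\pi\quad\text{for all }\pi\in\Pi.
$$
Both potentials inherit the Lipschitz constant of $\tau$. Choose a Borel map $r:\mathcal Z\to\mathcal V$ with $D(z,r(z))=0$, and define
$$
\Omega_t(z)\triangleq\max_{v\in\mathcal V}\big\{t\,|v-r(z)|-D(z,v)\big\}.
$$
This function is nonnegative and nondecreasing in $t$. It measures how attractive a wrong match for $z$ can look under an estimation error of slope $t$.

## 4 A RATE-OPTIMAL ALGORITHM

Let $\varepsilon_n\triangleq n^{-\beta/(2\beta+s)}$ be the usual regression rate.

> **Algorithm 1: Smooth, Then Transport**
>
> **Input:** a sample, separately fitted nuisances, the prior $p$, and $\varepsilon\in[\max\{\varepsilon_n,B\},1]$.
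> **Output:** a policy $\hat\pi\in\Pi$.
>
> 1. Set $h=1/\lfloor\varepsilon^{-1/\beta}\rfloor$.
> 2. Compute $\hat\tau$ by Equation 1.
> 3. Return a maximizer $\hat\pi$ of $\int\hat\tau\,\mathrm d\pi$ over $\Pi$.

Marmarelis et al. (2024) transport the unit-level pseudo-outcomes and regress afterward. Reversing the order makes the plan depend on a unit only through $U$, a requirement that they leave to future work.

## 5 ESTIMATION PROPERTIES

Both the upper and the lower bounds concern errors that have amplitude $\varepsilon$ and vary over a distance $h$ in the features.

**Definition 2 (Size of a Perturbation).** For $1/h\in\mathbb N$, cut $\mathcal U$ into closed cubic cells $Q$ of side $h$. A random $C^1$ function $F$ on $\Xi\times\mathcal U$ has *size* $(\varepsilon,h)$ if $\mathbb EZ_Q^q\le\varepsilon^q$ for every cell, where
$$
Z_Q\triangleq\sup_{\Xi\times Q}\big(|F|+|\nabla_\xi F|+h|\nabla_uF|\big).
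$$

**Lemma 1 (Effect Estimation).** *Under Assumptions 1–3, the error $\hat\tau-\tau$ in Algorithm 1 has size $(C\varepsilon,h)$.*

The next lemma takes the place of a margin condition. It holds even when $r$ is discontinuous.

**Lemma 2 (Automatic Margin).** *Under Assumptions 1, 2, and 4, $\int_{\mathcal Z}\Omega_t(z)\,\mathrm dz\le Ct^2$ for all $t>0$. Consequently, every policy satisfies*
$$
\int|v-r(z)|\,\mathrm d\pi\le C\sqrt{R(\pi)}.\tag{2}
$$
*In particular, the optimal policy $\pi^\star$ is unique and is concentrated on $\{v=r(z)\}$.*

The gain from re-optimizing after a perturbation $F$ is
$$
\Gamma(F)\triangleq V(\tau+F)-V(\tau)-\int F\,\mathrm d\pi^\star\ \ge0.
$$
It is governed by the quantity
$$
\Psi(\varepsilon,h)\triangleq\begin{cases}\varepsilon^2,&d\le s,\\ \min\{\varepsilon,\ \varepsilon^2/h^2\},&d>s.\end{cases}
$$

**Lemma 3 (Stability).** *Under Assumptions 1, 2, and 4, let $F$ have size $(\varepsilon,h)$ and let $\pi_F$ be optimal for $\tau+F$. Then $\mathbb E[R(\pi_F)+\Gamma(F)]\le C\Psi(\varepsilon,h)$.*

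The factor $h^{-2}$ cannot be removed at any $C^2$ instance. For a function $\psi$ supported in $(0,1)^s$, let $\psi_Q(u)=\psi((u-u_Q)/h)$, where $u_Q$ is the lowest corner of $Q$.

**Lemma 4 (Profitable Exchanges).** *Let $d>s$, suppose Assumptions 1, 2, and 4 hold, and let $\tau$ be $C^2$. There are a coordinate $k$, a function $\psi\in C_c^\infty((0,1)^s)$, and $c>0$ with the following property. For any $\varepsilon>0$ and $1/h\in\mathbb N$, define*
$$
g_\omega\triangleq\varepsilon\sum_Q\omega_Q\psi_Q,\qquad F_\omega(\xi,u)\triangleq\xi_k\,g_\omega(u),
$$
*where the $\omega_Q$ are independent uniform signs. Then $\mathbb E\,\Gamma(F_\omega)\ge c\,\Psi(\varepsilon,h)$.*

At $h=\varepsilon^{1/\beta}\le1$ we have $\Psi=\varepsilon^\gamma$, with
$$
\gamma\triangleq\begin{cases}2,&d\le s,\\ \max\{1,\ 2-2/\beta\},&d>s.\end{cases}
$$

**Theorem 1 (Achievable Regret).** *Under Assumptions 1–4, Algorithm 1 satisfies $\mathbb ER(\hat\pi)\le C\varepsilon^\gamma$.*

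When $\varepsilon$ is of order $\max\{\varepsilon_n,B\}$, the doubly robust product $B$ therefore enters the regret as $B^\gamma$.

For lower bounds, fix any law of $(T,X)$ with $\mathbb E[|T|^4\mid U]$ bounded. Fix also a base regression $\mu_0$ whose effect $\tau$ satisfies Assumptions 2 and 4. Let $\mathcal N_\delta(\mu_0)$ consist of the models
$$
Y=\mu_0(T,X)+T\cdot g(U)+\mathrm{Normal}(0,1),\qquad\|g\|_{C^\beta}\le\delta,
$$
with independent noise. Their effects are $\tau(\xi,u)+\xi\cdot g(u)$. Take any $\delta>0$ small enough that Assumptions 2 and 4 persist with constants $2L$ and $\kappa/2$. The learner may know everything except $g$.

**Theorem 2 (Unavoidable Regret).** *Under Assumption 1, suppose that either*

*(a) $d>s$ and $\mu_0$ is any such base with $\tau\in C^2$, or*

*(b) $d\le s$, $s\ge2$, and $\mu_0=\sum_{i\le d}T_iU_i$.*

*For all large $n$, every learner $\hat\pi$ with values in $\Pi$ has $\sup_{\mathcal N_\delta(\mu_0)}\mathbb ER(\hat\pi)\ge c\,\varepsilon_n^\gamma$.*

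The bound covers Sinkhorn learners with any amount of entropic regularization. We exclude $d=s=1$ because the twist then makes the optimal policy monotone, so that only its direction has to be learned.

**Corollary 2.1 (Minimax Regret).** *Under Assumption 1, fix a known law of $(T,X)$ with $\mathbb E[\|\eta\|_{C^2(\Xi)}^{2q}+|T|^{2q}\mid U]$ bounded. Let $\mathcal P$ contain all outcome laws that satisfy Assumptions 2 and 4 and $\mathbb E[|Y|^{2q}\mid U]\le L^{2q}$, where $\kappa<1$ and $L$ is sufficiently large. If $(d,s)\ne(1,1)$, then*
$$
\inf_{\hat\pi}\sup_{\mathcal P}\mathbb ER(\hat\pi)\asymp
\begin{cases}
n^{-2\beta/(2\beta+s)},&d\le s,\\
n^{-2(\beta-1)/(2\beta+s)},&d>s,\ \beta\ge2,\\
n^{-\beta/(2\beta+s)},&d>s,\ 1<\beta\le2.
\end{cases}
$$

Gaussian propensities with bounded mean and fixed nonsingular covariance meet the moment condition. The first rate is the squared error of estimating the effect, and the second is the squared error of estimating its gradient in $u$. The third can be attained without any twist (§A.3), so in that regime the twist brings no improvement.

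The transition also affects the other two outputs of a nudge analysis. Write $m^\star=m_{\pi^\star}$.

**Theorem 3 (Prescriptions).** *If $d\le s$ and Assumptions 1–4 hold, Algorithm 1 satisfies $\mathbb E\|m_{\hat\pi}-m^\star\|_{L^1}\le C\varepsilon$. Conversely, for all large $n$, every estimator $\hat m$ satisfies*
$$
\sup_{\mathcal N_\delta(\mu_0)}\mathbb E\|\hat m-m^\star\|_{L^1}\ge
\begin{cases}c\,n^{-(\beta-2)_+/(2\beta+s)}&\text{in case (a) of Theorem 2},\\ c\,\varepsilon_n&\text{in case (b)}.\end{cases}
$$

Thus, when $d>s$ and $\beta\le2$, regret tends to zero uniformly although the optimal prescriptions cannot be recovered uniformly.

**Theorem 4 (Optimal Policy Effect).** *Under Assumptions 1–4, evaluate the output of Algorithm 1 on $n$ fresh observations by $\hat V=\frac1n\sum_i\int\hat\varphi_\xi(W_i)\,\hat\pi(\mathrm d\xi\mid U_i)$. Then*
$$
\mathbb E|\hat V-V(\tau)|\le C(n^{-1/2}+B+\varepsilon^\gamma).
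$$
*In case (a) of Theorem 2 with $\beta<2+s/4$, the minimax absolute error for the optimal effect over $\mathcal N_\delta(\mu_0)$ is of strictly larger order than $n^{-1/2}$.*

## 6 AN EXACTLY SOLVABLE EXAMPLE

With two treatments and one feature, the derivatives can be seen directly.

**Proposition 1.** *Let $p$ be uniform on $[0,1]\times[-1,1]$ and let $\tau(\xi,u)=\xi_1u+\xi_2g(u)$, where $g\in C^2[0,1]$, $|g''|<1$, and $g'(0)=g'(1)=0$. The optimal policy draws $\xi_2$ from the density $\frac12[1-\xi_2g''(u)]$ and sets $\xi_1=u-\xi_2g'(u)$. Moreover,*
$$
m_2^\star(u)=-\tfrac13g''(u),\qquad V(\tau)=\tfrac13+\tfrac16\int_0^1g'(u)^2\,\mathrm du.
$$

The marginal benefit of the second treatment is $g(u)$, yet its mean nudge is $-g''(u)/3$. The first treatment already sorts the units, so each unit competes for the second only with its neighbors. It receives more when it responds better than they do on average.

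The optimal effect is an integrated squared derivative. In density estimation, that functional has root-$n$ threshold $2+1/4$ (Bickel and Ritov, 1988), which agrees with Theorem 4 at $s=1$.

## 7 DISCUSSION

The lost derivative comes from fixing the whole distribution of nudges. For comparison, take linear effects $\xi\cdot g(u)$ and impose only the budget $\mathbb E|\xi|^2\le1$. The rule $\hat g/\|\hat g\|_{L^2}$ then has regret at most $2\|\hat g-g\|_{L^2}^2/\|g\|_{L^2}$ in every dimension. A nudge prior can therefore be statistically more expensive than a budget that it implies. Averaging the learned nudges does not avoid this cost, because a policy and its mean prescription have the same effect in a linear model.

**Scope.** We treat fixed dimensions, known smoothness, a known feature distribution, and compactly supported priors. The twist is a substantive assumption of effect heterogeneity. We do not claim that the dependence on $B$ is optimal.

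**Future work.** Two entries of Table 1 are not fully determined when $d>s$. For prescriptions we prove only a lower bound, and a matching upper bound may require a smooth prior. For the optimal effect, root-$n$ estimability remains open when $2+s/4\le\beta<2+s/2$.

## 8 CONCLUSION

The minimax regret of learning a nudge policy changes when the treatment dimension exceeds the feature dimension. Up to that point, a continuous prior and twisted effects give the square of the regression rate without a margin assumption. Beyond it, the optimal policy must randomize and its regret is governed by the gradient of the effect. Smoothing the pseudo-outcomes and then solving the transport problem attains the optimal rate in both regimes.

## A PROOFS

### A.1 Proof of Lemma 1

The kernel vanishes unless $u'\in\mathcal U$ and $|u-u'|\le h\sqrt s$. It satisfies $|\partial_u^{\alpha'}K_h|\le Ch^{-s-|\alpha'|}$ for $|\alpha'|\le2$. For a polynomial $f$ of degree less than $\beta$, orthonormality gives
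$$
(K_hf)(u)\triangleq\int K_h(u,u')f(u')\,\mathrm du'=f\big((1-h)u+hu\big)=f(u).
$$
For general $f\in C^\beta$, subtract its Taylor polynomial at the evaluation point. This yields
$$
|K_hf-f|+h|\nabla(K_hf-f)|\le Ch^\beta\|f\|_{C^\beta}.
$$
Apply this to $\tau(\xi,\cdot)$ and $\nabla_\xi\tau(\xi,\cdot)$, and apply the kernel bounds to the nuisance bias. It follows that $\mathbb E\hat\tau-\tau$ has size $(C(h^\beta+B),h)$. Since $\varepsilon^{1/\beta}\le h\le2\varepsilon^{1/\beta}$, we have $h^\beta+B\le C\varepsilon$.

Now let $F=\hat\tau-\mathbb E\hat\tau$. For $|\alpha|+|\alpha'|\le2$ and each $(\xi,u)$, Rosenthal's inequality gives
$$
h^{|\alpha'|}\big(\mathbb E|\partial_\xi^\alpha\partial_u^{\alpha'}F|^q\big)^{1/q}\le C\big[(nh^s)^{-1/2}+(nh^s)^{-1+1/q}\big]\le C\varepsilon,
$$
because $nh^s\ge\varepsilon_n^{-2}\ge1$ and $q>2$. Rescale a cell to the unit cube and apply the Sobolev embedding $W^{2,q}\subset C^1$ on $\Xi\times[0,1]^s$, which holds because $q>d+s$. Taking expectations gives $\mathbb EZ_Q^q\le C\varepsilon^q$. ∎

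### A.2 Proof of Lemma 2

Let $N=\max\{d,s\}$, $\theta=\min\{1,\beta-1\}$, and $G(z;v,v')=\nabla_z\tau(z,v)-\nabla_z\tau(z,v')$. Assumption 2 implies
$$
|G(z;v,v')-G(z';v,v')|\le C|z-z'|^\theta|v-v'|.\tag{3}
$$
For $z\in\mathcal Z_\zeta\triangleq\mathcal Z\cap(\mathcal Z-\zeta)$, the potentials cancel to give
$$
D(z,v)+D(z+\zeta,v')-D(z+\zeta,v)-D(z,v')=\int_0^1\zeta\cdot G(z+\lambda\zeta;v,v')\,\mathrm d\lambda.\tag{4}
$$
Fix a small $t>0$. With $e_1,\dots,e_N$ the coordinate vectors, define the finite quantities
$$
\Sigma=\sum_{\zeta=\pm te_i}\int_{\mathcal Z_\zeta}D(z+\zeta,r(z))\,\mathrm dz,\qquad
A=\sum_{\zeta=te_i}\int_{\mathcal Z_\zeta}|r(z+\zeta)-r(z)|\,\mathrm dz.
$$
A change of variables in the terms with negative sign shows that
$$
\Sigma=\sum_{\zeta=te_i}\int_{\mathcal Z_\zeta}\big[D(z+\zeta,r(z))+D(z,r(z+\zeta))\big]\,\mathrm dz.\tag{5}
$$

**Bounding $\Omega$ by $\Sigma$.** Suppose all the points $z\pm te_i$ lie in $\mathcal Z$. Given $v$, choose $\zeta=\pm te_i$ to match the position and sign of the coordinate of $G(z;v,r(z))$ with largest absolute value. Put $\kappa_1=\kappa/(2\sqrt N)$. By the twist and Equations 3 and 4, for small $t$,
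$$
\kappa_1t|v-r(z)|\le t\big(\kappa/\sqrt N-Ct^\theta\big)|v-r(z)|\le D(z,v)+D(z+\zeta,r(z)).
$$
Hence $\Omega_{\kappa_1t}(z)\le\sum_{\zeta=\pm te_i}D(z+\zeta,r(z))$. By convexity of $\mathcal Z$, the remaining points $z$ have volume at most $Ct$, and there $\Omega_{\kappa_1t}\le Ct$. Thus
$$
\int\Omega_{\kappa_1t}\,\mathrm dz\le\Sigma+Ct^2.\tag{6}
$$

**Bounding $A$ by $\Sigma$.** By definition, $\kappa_1t|r(z+\zeta)-r(z)|\le\Omega_{\kappa_1t}(z)+D(z,r(z+\zeta))$. Integrating and using Equations 5 and 6 gives
$$
tA\le C(\Sigma+t^2).\tag{7}
$$

**Closing the bound.** Equations 4 and 5 give
$$
\Sigma=\sum_{\zeta=te_i}\int_{\mathcal Z_\zeta}\int_0^1\zeta\cdot G\big(z+\lambda\zeta;\,r(z+\zeta),r(z)\big)\,\mathrm d\lambda\,\mathrm dz.
$$
A grid of mesh $\rho\in[t,1]$ cuts $\mathcal Z_\zeta$ into at most $C\rho^{-N}$ convex pieces $\mathcal A$. On each piece, replace the first argument of $G$ by a fixed point $z_{\mathcal A}\in\mathcal A$. By Equation 3, the total error is at most $C\rho^\theta tA$.

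The remaining integral over a piece involves the bounded function $H(z)=\nabla_z\tau(z_{\mathcal A},r(z))$, and it telescopes:
$$
\int_{\mathcal A}\zeta\cdot[H(z+\zeta)-H(z)]\,\mathrm dz\le Ct\,\mathrm{vol}\big(\mathcal A\,\triangle\,(\mathcal A+\zeta)\big)\le Ct^2\rho^{N-1}.
$$
Summing over pieces and using Equation 7,
$$
\Sigma\le Ct^2/\rho+C\rho^\theta(\Sigma+t^2).
$$
Fix $\rho$ with $C\rho^\theta\le1/2$. Then $\Sigma\le Ct^2$ for all small $t$, and Equation 6 proves the claim for small $t$. For the other values of $t$, use $\Omega_t\le t\operatorname{diam}\mathcal V$.

Finally, the $z$-marginal of every policy has bounded density, so $t\int|v-r(z)|\,\mathrm d\pi\le R(\pi)+Ct^2$. Optimizing over $t$ proves Equation 2. ∎

### A.3 Proof of Lemma 3

The definitions give
$$
I\triangleq R(\pi_F)+\Gamma(F)=\int F\,\mathrm d(\pi_F-\pi^\star).
$$
Every policy gives mass $h^s$ to each cell, so $\mathbb EI\le2\sum_Qh^s\,\mathbb EZ_Q\le2\varepsilon$. This bound does not use the twist.

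For the second-order bounds, let
$$
M(z)=\sup_{v\ne r(z)}\frac{|F(z,v)-F(z,r(z))|}{|v-r(z)|}.
$$
The two policies have the same $z$-marginal, and $\pi^\star$ lies on the graph of $r$. Therefore
$$
I\le\int M(z)|v-r(z)|\,\mathrm d\pi_F\le\tfrac12R(\pi_F)+C\int\Omega_{2M(z)}(z)\,\mathrm dz.
$$
Since $R(\pi_F)\le I$, the first term on the right can be absorbed.

Suppose that $\mathbb EM(z)^q\le\bar M^q$ for every $z$. Monotonicity in $t$ and Markov's inequality give
$$
\mathbb E\,\Omega_{2M(z)}(z)\le\Omega_{2\bar M}(z)+\sum_{j\ge0}2^{-jq}\,\Omega_{2^{j+2}\bar M}(z).
$$
By Lemma 2 and $q>2$, it follows that $\mathbb EI\le C\bar M^2$. It remains to find $\bar M$.

If $d\le s$, then $M(u)\le Z_Q$ for $u\in Q$, because $\Xi$ is convex. So we may take $\bar M=\varepsilon$.

If $d>s$, fix $\xi$ and put $u_0=r(\xi)$, which is not random. Use the gradient bound on $F$ when $|u-u_0|\le h$, and the bound on $|F|$ otherwise. This gives
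$$
M(\xi)\le3\max_Q\frac{Z_Q}{h+\operatorname{dist}(Q,u_0)}.
$$
Since $q>s$,
$$
\mathbb EM(\xi)^q\le(3\varepsilon/h)^q\sum_Q\big(1+\operatorname{dist}(Q,u_0)/h\big)^{-q}\le C(\varepsilon/h)^q.
$$
So we may take $\bar M=C\varepsilon/h$. ∎

### A.4 Proof of Lemma 4

**The optimal policy randomizes.** We use Theorem 1 and Corollary 2 of McCann and Pass (2020). Suppose a $C^2$ surplus has $u\mapsto\nabla_\xi\tau(\xi,u)$ injective and a mixed Hessian of full rank, and both marginals have densities. Then the optimal map $r$ has positive $s$-dimensional Jacobian $\mathrm Jr$ at $p$-almost every point. For any Borel version of $p$, the density of $U$ at almost every $u$ equals
$$
\int_{r^{-1}(u)}\frac{p(\xi)}{\mathrm Jr(\xi)}\,\mathrm d\mathcal H^{d-s}(\xi).
$$
Here $\mathcal H^{d-s}$ is Hausdorff measure, and the integral runs over points where the Jacobian exists and is positive. Assumption 4 supplies both conditions on the surplus.

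Suppose $\pi^\star(\cdot\mid u)$ were a point mass for almost every $u$. Then $r$ would be injective on a Borel set of full $p$-measure. Choose a version of $p$ that vanishes off that set. The integral above is then zero because $d>s$, which is a contradiction. Hence, for some coordinate $k$, the bounded function
$$
\sigma(u)\triangleq\inf_{y\in\mathbb R}\int|\xi_k-y|\,\pi^\star(\mathrm d\xi\mid u)
$$
has a positive integral, say $2\sigma_0$.

**Pairing units.** Call the concentric cube of side $(1-2\lambda)h$ the *core* of a cell. The union $\mathcal C$ of the cores has volume $(1-2\lambda)^s$. We can therefore fix $\lambda\in(0,1/4)$, independently of $h$, so that $\int_{\mathcal C}\sigma\ge\sigma_0$. Choose $\psi\in C_c^\infty((0,1)^s)$ with $\psi(y)=y_1$ on $[\lambda,1-\lambda]^s$.

Let $t\le\lambda h$ be such that $(1-2\lambda)h/t$ is an even integer. Slice each core along the first coordinate into slabs of width $t$, and group adjacent slabs in pairs. Let $J$ exchange the slabs of each pair by translation and fix every point outside $\mathcal C$. Up to null sets, $J$ is a measure-preserving involution, and
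$$
|g_\omega(u)-g_\omega(Ju)|=(\varepsilon t/h)\,\mathbf 1_{\mathcal C}(u).
$$

Draw $U$ uniformly. Given $U$, draw $\xi\sim\pi^\star(\cdot\mid U)$ and $\xi'\sim\pi^\star(\cdot\mid JU)$ independently. Put
$$
\Lambda=(\xi'_k-\xi_k)\,[g_\omega(U)-g_\omega(JU)].
$$
Assign $\xi'$ to $U$ if $\Lambda>0$, and assign $\xi$ otherwise. The map $(\xi,\xi',U)\mapsto(\xi',\xi,JU)$ preserves both the joint law and $\Lambda$. So the assigned nudge has law $p$, and the construction defines a policy $\pi_\omega\in\Pi$.

**The gain.** The same symmetry gives, for fixed $\omega$,
$$
\int F_\omega\,\mathrm d(\pi_\omega-\pi^\star)=\mathbb E\big[\mathbf 1\{\Lambda>0\}(\xi_k'-\xi_k)g_\omega(U)\big]=\tfrac12\mathbb E\Lambda_+.
$$
Averaging over the signs replaces $\Lambda_+$ by $|\Lambda|/2$. Conditional independence gives $\mathbb E[|\xi_k-\xi_k'|\mid U]\ge\sigma(U)$. The average gain is therefore at least $\sigma_0\varepsilon t/(4h)$.

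**The cost.** The slack $D$ is nonnegative and vanishes $\pi^\star$-almost everywhere. Also $\mathcal C\subset\{t\le u_1\le1-t\}$. Hence
$$
\begin{aligned}
R(\pi_\omega)&\le\mathbb E[D(\xi',U)\mathbf 1_{\mathcal C}(U)]=\mathbb E[D(\xi,JU)\mathbf 1_{\mathcal C}(U)]\\
&\le\int_{t\le u_1\le1-t}\big[D(\xi,u+te_1)+D(\xi,u-te_1)-2D(\xi,u)\big]\,\mathrm d\pi^\star\\
&\le\int_{t\le u_1\le1-t}\big[b(u+te_1)+b(u-te_1)-2b(u)\big]\,\mathrm du+Ct^2,
\end{aligned}
$$
where the last step uses $\tau\in C^2$. The remaining integral telescopes to a difference of integrals of $b(u+te_1)-b(u)$ over two slabs of width $t$. Since $b$ is Lipschitz, $R(\pi_\omega)\le Ct^2$.

**Choosing the distance.** Because $\pi_\omega$ is feasible,
$$
\mathbb E\,\Gamma(F_\omega)\ge\frac{\sigma_0\varepsilon t}{4h}-Ct^2.
$$
Let $t_0=c_1\min\{h,\varepsilon/h\}$ with $c_1=\min\{\lambda,\sigma_0/(8C)\}$. Since $(1-2\lambda)h/t_0\ge2$, there is an admissible $t\in[t_0/2,t_0]$. For this $t$, the right side is at least $\sigma_0\varepsilon t/(8h)\ge c\min\{\varepsilon,\varepsilon^2/h^2\}$. ∎

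### A.5 Proof of Theorem 1

Apply Lemma 3 to $F=\hat\tau-\tau$, whose size is given by Lemma 1. Since $h\ge\varepsilon^{1/\beta}$, we have $\Psi(C\varepsilon,h)\le C\varepsilon^\gamma$. ∎

### A.6 Proof of Theorem 2 and Corollary 2.1

Take $h=1/\lceil n^{1/(2\beta+s)}\rceil$ and $\varepsilon=c_0h^\beta$, with $c_0$ a small constant. Both cases use one sign $\omega_Q$ per cell and perturbations of $C^\beta$ norm at most $Cc_0\le\delta$.

Let $\omega^Q$ denote $\omega$ with the sign of $Q$ flipped. In both cases, a flip changes $g$ by at most $C\varepsilon$, and only on $Q$. The Kullback–Leibler divergence between the two sample laws is thus at most $Cn\varepsilon^2h^s\le Cc_0^2$. Pinsker's inequality gives
$$
\mathrm{TV}(P_\omega^n,P_{\omega^Q}^n)\le Cc_0\le\tfrac12.\tag{8}
$$

**Case (a).** Use the effects $\tau+F_\omega$ of Lemma 4, with uniform signs. Let $\bar\omega$ be the posterior mean of $\omega$. The quantity $\mathbb E|\bar\omega_Q|$ equals the total variation distance between the sample laws given $\omega_Q=1$ and given $\omega_Q=-1$. By Equation 8 and convexity,
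$$
\mathbb E|\bar\omega_Q|^q\le\mathbb E|\bar\omega_Q|\le Cc_0.
$$
Thus $F_{\bar\omega}$ has size $(Cc_0^{1/q}\varepsilon,h)$.

The effect of a policy is linear in $\omega$, so every learner satisfies
$$
\mathbb E\int(\tau+F_\omega)\,\mathrm d\hat\pi=\mathbb E\int(\tau+F_{\bar\omega})\,\mathrm d\hat\pi\le\mathbb EV(\tau+F_{\bar\omega}).
$$
Both $\omega$ and $\bar\omega$ have mean zero. By Lemmas 3 and 4, the average regret is at least
$$
\mathbb E\,\Gamma(F_\omega)-\mathbb E\,\Gamma(F_{\bar\omega})\ge(c-Cc_0^{1/q})\,\Psi(\varepsilon,h).
$$
Here we used $\Psi(\lambda\varepsilon,h)\le\lambda\Psi(\varepsilon,h)$ for $\lambda\le1$. The constants do not depend on $c_0$, so a small fixed $c_0$ gives a lower bound of order $\varepsilon_n^\gamma$.

**Case (b): the alternatives.** We rotate the features inside each cell. Here $r$ pushes the uniform law to $p$, so it is not almost everywhere constant. There are therefore a coordinate $k$ and a function $\phi\in C_c^\infty((0,1)^s)$ with $w\triangleq\int r_k\nabla\phi\ne0$. Testing $r_k(\cdot+\zeta)-r_k$ against $\phi$ shows that, for small $\zeta$,
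$$
\int_{\operatorname{supp}\phi}|r(u+\zeta)-r(u)|\,\mathrm du\ge c|\zeta\cdot w|-C|\zeta|^2.\tag{9}
$$
Since $s\ge2$, we can choose a coordinate plane on which $w$ has nonzero projection. Let $O_\vartheta$ be the rotation by angle $\vartheta$ in that plane. Fix a smooth cutoff $\chi$ equal to one on $[0,1/4]$ and zero on $[1/3,\infty)$.

Translate the grid of mesh $h$, and keep the cells that lie in $\mathcal U$. On a kept cell with center $o$, define
$$
S(o+hy)=o+h\,O_{(\varepsilon/h)\chi(|y|)}\,y,\qquad y\in[-\tfrac12,\tfrac12]^s.
$$
Elsewhere let $S$ be the identity. This map rotates each sphere about $o$, so it is a volume-preserving bijection of each kept cell.

Let $S_\omega$ equal $S$ on the cells with $\omega_Q=1$ and the identity elsewhere. On each cell, $S-\mathrm{id}$ is $\varepsilon$ times a function of $y$ that is supported in $\{|y|\le1/3\}$ and has uniformly bounded derivatives of each order. Thus $g=(S_\omega-\mathrm{id})_{1:d}$ has $C^\beta$ norm at most $Cc_0$. The resulting effect is $\tau(\xi,S_\omega u)$.

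The map $(\xi,u)\mapsto(\xi,S_\omega u)$ induces a bijection of $\Pi$ that turns the regret $R_\omega$ in this model into the base regret. So the optimal prescription is $m_\omega=r\circ S_\omega$, and Equation 2 gives
$$
\|m_\pi-m_\omega\|_{L^1}\le C\sqrt{R_\omega(\pi)}.\tag{10}
$$

**Case (b): separation.** Translate the grid uniformly at random. For small $h$ and each $u\in\operatorname{supp}\phi$, the relative position $y$ of $u$ in its cell is uniform. The law of $\zeta=Su-u$ is therefore the same for all these $u$, and $|\zeta|\le C\varepsilon$.

On $\{|y|\le1/4\}$ we have $\zeta\cdot w=h\,y\cdot(O_{\varepsilon/h}-\mathrm{Id})^\top w$, so $\mathbb E|\zeta\cdot w|\ge c\varepsilon$. By Fubini's theorem and Equation 9, for large $n$ some translation satisfies
$$
\|r\circ S-r\|_{L^1}\ge c\varepsilon.
$$
Fix that translation.

We now use Assouad's argument (Tsybakov, 2009). On each cell, apply the triangle inequality to the pair $\omega,\omega^Q$ and use Equation 8. For any family of targets $m_\omega$ and any estimator $\hat m$, this gives
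$$
\mathbb E_\omega\mathbb E\|\hat m-m_\omega\|_{L^1}\ge\tfrac14\sum_Q\mathbb E_\omega\|m_\omega-m_{\omega^Q}\|_{L^1(Q)}.\tag{11}
$$
In the present case the right side is $\frac14\|r\circ S-r\|_{L^1}\ge c\varepsilon$. Take $\hat m=m_{\hat\pi}$. Equation 10 and Jensen's inequality show that the average regret is at least $c\varepsilon^2$.

**The corollary.** With $\hat\mu=0$ and $\hat\eta=\eta$, we have $B=0$. Assumption 3 holds with a different constant by the Cauchy–Schwarz inequality, so Theorem 1 gives the upper bound. For the lower bound, take $\mu_0=\sum_{i\le\min\{d,s\}}T_iU_i$. Its effect is smooth with twist constant one, so $\mathcal N_\delta(\mu_0)\subset\mathcal P$ for small $\delta$ and large $L$. ∎

### A.7 Proof of Theorem 3

If $d\le s$, then $m^\star=r$, and the upper bound follows from Equation 2 and Theorem 1. The lower bound in case (b) was proved in §A.6.

In case (a), use the alternatives of §A.6 and let $m_\omega$ be the optimal prescription for $\tau+F_\omega$. By §A.3, $\Gamma(F_\omega)\le\int F_\omega\,\mathrm d(\pi_{F_\omega}-\pi^\star)$. The term involving $\pi^\star$ has mean zero over the signs. Lemma 4 therefore gives
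$$
c\,\Psi(\varepsilon,h)\le\varepsilon\sum_Q\mathbb E_\omega\Big[\omega_Q\int\psi_Q\,m_{\omega,k}\,\mathrm du\Big]\le C\varepsilon\sum_Q\mathbb E_\omega\|m_\omega-m_{\omega^Q}\|_{L^1(Q)}.
$$
By Equation 11, the risk is at least $c\,\Psi/\varepsilon=c\min\{1,\varepsilon/h^2\}$, which is of order $h^{(\beta-2)_+}$. ∎

### A.8 Proof of Theorem 4

Given $\hat\pi$, the estimator $\hat V$ has variance at most $L^2/n$, and its mean is within $B$ of $\int\tau\,\mathrm d\hat\pi$. Theorem 1 completes the upper bound.

For the lower bound we use a mixture argument (Ingster and Suslina, 2003). Put
$$
s'=\min\{s,4\beta\},\qquad h=1/\lceil n^{2/(4\beta+s')}\rceil,\qquad\varepsilon=c_0h^\beta,
$$
and abbreviate $\Psi=\Psi(\varepsilon,h)$.

**Separation.** Lemma 3 gives $0\le\Gamma(F_\omega)\le C\Psi$ for every $\omega$, and Lemma 4 gives $\mathbb E\,\Gamma(F_\omega)\ge c\Psi$. Hence $\Gamma(F_\omega)\ge c\Psi/2$ with probability at least $2p_0$, where $p_0>0$ depends on neither $n$ nor $c_0$. Moreover,
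$$
V(\tau+F_\omega)+V(\tau-F_\omega)-2V(\tau)=\Gamma(F_\omega)+\Gamma(-F_\omega).
$$
By symmetry of the signs, $V(\tau+F_\omega)\ge V(\tau)+c\Psi/4$ with probability at least $p_0$.

**Indistinguishability.** Condition on all the $(T_i,X_i)$. Let $\mathbf v_Q$ list the values $\varepsilon T_{ik}\psi_Q(U_i)$ for the observations in $Q$. Under the mixture over $\omega$, the residuals $Y_i-\mu_0(T_i,X_i)$ are independent across cells. Within $Q$ they follow an equal mixture of standard Gaussians shifted by $\pm\mathbf v_Q$.

The $\chi^2$ divergence of this mixture from the standard Gaussian is $\cosh(|\mathbf v_Q|^2)-1$, so its Kullback–Leibler divergence is at most $|\mathbf v_Q|^4/2$. The divergence of the full mixture from the base sample law is therefore at most
$$
\tfrac12\sum_Q\mathbb E|\mathbf v_Q|^4\le C\varepsilon^4(n+n^2h^s)\le Cc_0^4.
$$
Choose $c_0$ small enough that the alternatives lie in $\mathcal N_\delta(\mu_0)$ and the total variation distance is at most $p_0/2$.

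**Conclusion.** For any estimator, consider the event that it exceeds $V(\tau)+c\Psi/8$. Either this event has probability at least $p_0/4$ under the base law, or it has probability at most $3p_0/4$ under the mixture. In both cases, some model in $\mathcal N_\delta(\mu_0)$ produces an error of at least $c\Psi/8$ with probability at least $p_0/4$. Finally,
$$
\Psi\asymp n^{-2\max\{\beta,\,2\beta-2\}/(4\beta+s')},
$$
which is of larger order than $n^{-1/2}$ exactly when $\beta<2+s/4$. ∎

### A.9 Proof of Proposition 1

Take $b(u)=u^2/2$. For each $\xi$, the function $\tau(\xi,u)-b(u)$ is strictly concave in $u$. For fixed $\xi_2$, the map $u\mapsto u-\xi_2g'(u)$ is an increasing $C^1$ bijection of $[0,1]$. The maximizer $u=r(\xi)$ is therefore the solution of $\xi_1=u-\xi_2g'(u)$.

By a change of variables, $(r(\xi),\xi_2)$ has density $\frac12[1-\xi_2g''(u)]$. Its first marginal is uniform, so the plan is feasible. It has zero dual slack and is thus optimal.

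Integrating over $\xi_2$ gives $m_2^\star=-g''/3$ and $m_1^\star=u+g'g''/3$. Integration by parts then yields
$$
V(\tau)=\int_0^1\Big(u^2+\tfrac13ug'g''-\tfrac13gg''\Big)\,\mathrm du=\tfrac13+\Big(-\tfrac16+\tfrac13\Big)\int_0^1(g')^2\,\mathrm du.\qquad∎
$$
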